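# TWO-BLOCK ROW PROJECTION METHODS WITH LINEAR STORAGE FOR THREE DIMENSIONAL GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Row projection (RP) methods divide a nonsymmetric matrix of order $N$ into $m$ block rows and store a Cholesky factor for each. Their theory is most complete for $m=2$, but in three dimensions the usual two-block partitioning needs order $N\log N$ storage and order $N^{4/3}$ factorization work. For seven point operators on an $n\times n\times n$ grid, an explicit two-block partitioning is given that needs $O(N)$ storage and $O(N\log N)$ work. When fill is counted without cancellation, no two-block partitioning needs less than order $N\log N$ work. The upper bounds extend to graded unstructured meshes satisfying a density condition.

The benefit of further storage is also determined. For a smooth elliptic operator on a sufficiently fine grid and $1\le s\le cn$, every partitioning with storage $sN$ gives unrelaxed RP systems with condition number at least of order $n^4/s$, whatever the number of blocks. For coercive operators, two blocks attain this order with $O(sN)$ storage.

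**Key Words.** row projection, Kaczmarz, Cimmino, nested dissection, lower bounds

## 1. Introduction.

Row projection (RP) methods solve a nonsingular system $Ax=b$ of order $N$ by partitioning its rows,
$$A^T=[A_1,A_2,\ldots,A_m],$$
and combining the projectors $P_i=A_i(A_i^TA_i)^{-1}A_i^T$. Bramley and Sameh [4] studied three such methods with conjugate gradient (CG) acceleration. CIMM has the system matrix $P_1+\cdots+P_m$. KACZ, with relaxation parameter 1, has the matrix $I-(I-P_1)\cdots(I-P_m)\cdots(I-P_1)$. V-RP has a matrix similar to that of KACZ.

The projectors are applied through Cholesky factors of the matrices $A_i^TA_i$, so the cost depends on the partitioning. Four goals are set in [4]: parallel projections, $O(N)$ storage, well conditioned subproblems, and $m$ as small as possible. Existing partitionings fall roughly into three groups.

The first group uses grid lines. Extending a scheme of Kamath and Sameh [10], Bramley and Sameh obtain storage $3N$ with $m=9$ on an $n\times n\times n$ grid. The schemes they tested have $m$ between 4 and 27.

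The second group, represented by Arioli, Duff, Noailles and Ruiz [2], obtains $m=2$ from a block tridiagonal form. This value is especially attractive. The RP spectra are then known in terms of principal angles, no relaxation parameter needs tuning, and V-RP can iterate on at most half of the unknowns [4]. On the grid, however, the natural blocks consist of alternate slabs. Each slab is a two dimensional problem, so the total storage is of order $N\log N$ and the work is of order $N^{4/3}$ [6, 9]. These are the best earlier two-block bounds known to the author.

The third group applies graph partitioning heuristics to reduce the coupling between blocks; see [17].

There is reason to doubt that two blocks are compatible with linear storage. Any division of a triangulated grid into two parts leaves a connected piece with order $n^2$ nodes [13] and a piece of large treewidth [3], and the same obstruction recurs in every subcube.

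This paper shows that the two are compatible. The obstruction costs exactly one logarithmic factor in the factorization work and none in the storage, as Table 1 shows.

| Partitioning | Storage | Work |
|---|---|---|
| $m=1$ | $N^{4/3}$ | $N^2$ |
| $m=2$, slabs | $N\log N$ | $N^{4/3}$ |
| $m=2$, best possible (Theorems 3.2, 4.3) | $N$ | $N\log N$ |
| $m=3$, best possible | $N$ | $N$ |

TABLE 1. *Order of the Factorization Cost for Seven Point Operators, Ignoring Cancellation*

Section 3 gives the partitioning. It also shows that on large grids the subproblems have bounded condition numbers, provided that no off-diagonal stencil entry is small. Section 4 proves the lower bound on work. Section 5 determines how far any partitioning with given storage can reduce the condition number of the RP systems, for smooth coercive problems on fine grids. Section 6 extends the storage and work bounds to unstructured meshes satisfying a density condition.

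## 2. The Cost of a Row Partitioning.

Until Section 6, $A$ is a seven point matrix on the nodes $\{1,\ldots,n\}^3$, with $n\ge2$ and $N=n^3$. Nodes at distance 1 are *grid neighbors*. The *row graph* $\Gamma$ joins two nodes when their stencils meet, that is, when their $\ell_1$ distance is 1 or 2. Adjacency and connectedness refer to $\Gamma$ unless stated otherwise. The letters $c$ and $C$ denote positive constants independent of $N$, which may change between occurrences.

A row partitioning divides the nodes into blocks $S_1,\ldots,S_m$, each with an elimination ordering. Let $\mathrm{col}(x)$ consist of $x$ and every later node of its block that can be reached from $x$ by a path in the block whose interior nodes all precede $x$. Ignoring cancellation, this is the structure of column $x$ of the Cholesky factor [15]. With $\ell(x)=|\mathrm{col}(x)|$, define
$$\text{storage}=\sum_x\ell(x),\qquad \text{work}=\sum_x\ell(x)^2. \tag{1}$$
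The cost of applying all the projectors once is proportional to the storage.

A *tree decomposition* of a graph $G$ assigns to each node a nonempty subtree of some tree, so that adjacent nodes receive intersecting subtrees. The *bag* at a tree vertex is the set of nodes whose subtrees contain it. Let $t(G)$ be the least possible size of the largest bag, that is, the treewidth plus one. Two standard facts are needed.

**FACT 2.1.** *If $G$ is a subgraph of $\Gamma$ lying in one block, then at least $t(G)/2$ of its nodes have $\ell(x)\ge t(G)/2$.*

*Proof.* The filled graph is chordal [15], so its restriction to the nodes of $G$ has a tree decomposition whose bags are cliques. One of these has $T\ge t(G)$ nodes. In elimination order, their columns have lengths at least $T,T-1,\ldots,1$. □

**FACT 2.2.** *The graph of grid neighbors on a $k\times k\times k$ cube has $t\ge k^2/6$.*

*Proof.* Every tree decomposition has a bag whose removal leaves components with at most $k^3/2$ nodes. Join each ordered pair of nodes by the path that corrects the three coordinates in turn. At least $k^6/2$ of these paths meet the bag, and each node lies on at most $3k^4$ of them. □

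For $m=1$ these facts give the classical lower bounds in Table 1, which nested dissection attains. For $m=3$, assign $x$ to the least residue modulo 3 that differs from those of $\lfloor x_1/2\rfloor$ and $\lfloor x_2/2\rfloor$. Each component of a block then lies in a $4\times4\times n$ column, and ordering by $x_3$ gives $\ell(x)\le48$. The case $m=2$ remains.

## 3. A Two-Block Partitioning.

**3.1. Construction.** The idea is to coat each separating plane of nested dissection with layers belonging alternately to the two blocks. A plane at scale $2^j$ receives about $j$ layers, which insulate it from the much smaller planes that meet it. Large connected pieces still occur, but they hold few of the nodes.

Let $\nu(a)$ be the exponent of the largest power of 2 dividing $a$. For integers $1\le s\le n$, put
$$g(s)=\max_{1\le a\le n}\Big(\nu(a)-\big\lceil |s-a|/2\big\rceil\Big). \tag{2}$$
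Let $\varphi(x)$ be the maximum and $\psi(x)$ the median of $g(x_1),g(x_2),g(x_3)$. The partitioning is
$$S_1=\{x:\varphi(x)\text{ even}\},\qquad S_2=\{x:\varphi(x)\text{ odd}\}, \tag{3}$$
with each block ordered by increasing $\psi$. Ties are broken arbitrarily.

**FACT 3.1.** *The function $g$ satisfies $0\le g\le\log_2 n$, and for each integer $j\ge0$:*

*(a) If $|s-s'|\le2$, then $|g(s)-g(s')|\le1$.*

*(b) At most $10n2^{-j}$ points have $g\ge j$.*

*(c) Among $L$ consecutive points, at most $8+4L2^{-j}$ have $g=j$.*

*(d) A sequence with steps of length at most 2, along which $g\le j$, stays in an interval of fewer than $2^{j+2}$ points. At most 24 points of that interval have $g=j$.*

*Proof.* The range of $g$ is clear, and (a) holds for each term in (2).

For (b), $g(s)\ge j$ requires some $a$ with $\nu(a)=j+i$ and $|s-a|\le2i$, where $i\ge0$. The number of such $s$ is at most $\sum_{i\ge0}(4i+1)n2^{-j-i}=10n2^{-j}$.

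For (c), the maximum of the terms with $a$ to the left of the interval has the form $\lfloor\text{const}-s/2\rfloor$, and so equals $j$ at most twice. The same holds on the right. At most $1+L2^{-j}$ points $a$ inside the interval have $\nu(a)\ge j$, and each of their terms equals $j$ at most four times.

For (d), $g\ge j+1$ within distance 2 of any multiple of $2^{j+2}$ in $[1,n]$. The sequence can therefore neither reach nor cross such a multiple. Now apply (c). □

**3.2. Storage and Work.**

**THEOREM 3.2.** *The partitioning (3) has storage $O(N)$ and work $O(N\log N)$. Each component of a block lies in a union of grid planes, at most 24 in each direction, and has storage $O(n^2\log n)$.*

*Proof.* By (a), $\varphi$ and $\psi$ differ by at most 1 at adjacent nodes. Hence $\varphi$ has a constant value $J$ on each component of a block. Every node of the component has a coordinate with $g=J$, so (d) gives the statement about planes.

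The main estimate is
$$\ell(x)\le C\,2^{\psi(x)}. \tag{4}$$
Let $\varphi(x)=J$ and $\psi(x)=j$, and let $U$ be the union of $x$ and the paths defining $\mathrm{col}(x)$. The interior nodes of these paths have $\psi\le j$. Thus $U$ is connected, and $\varphi=J$ and $\psi\le j+1$ on $U$.

If $J\le j+2$, then by (d) each coordinate stays in an interval of fewer than $2^{j+4}$ points on $U$. If $J\ge j+3$, each coordinate of a node in $U$ has either $g=J$ or $g\le j+1$, and by (a) it cannot pass from one case to the other. One coordinate then has $g=J$ throughout $U$ and takes at most 24 values. The other two stay in intervals of fewer than $2^{j+3}$ points.

In both cases each coordinate takes $O(2^j)$ values on $U$, and by (c) only $O(1)$ of these values have $g\ge j$. Every $y\in\mathrm{col}(x)$ has $\psi(y)\ge j$, and so has two coordinates with $g\ge j$. This proves (4).

By (b), at most $300N4^{-j}$ nodes have $\psi\ge j$. Therefore
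$$\text{storage}\le CN\sum_{j\ge0}2^{-j},\qquad \text{work}\le CN\sum_{0\le j\le\log_2n}1 .$$
Within one component, a node with $\psi\ge j$ has one coordinate among 24 values and another with $g\ge j$. There are $O(n^22^{-j})$ such nodes, and (4) gives the last claim. □

The proof uses only that adjacent nodes differ by at most 2 in each coordinate, so it also covers 27-point operators. The components can be processed in parallel, and none accounts for more than a fraction $O(n^{-1}\log n)$ of the storage.

**3.3. Conditioning of the Subproblems.** Theorem 5.1 of [4] bounds the smallest singular value of a line of rows using only off-diagonal entries. A bound of the same kind holds for (3). It requires neither symmetry nor definiteness.

**THEOREM 3.3.** *Suppose that all entries of $A$ have modulus at most 1, and that those coupling grid neighbors have modulus at least $\delta>0$. If $n$ exceeds an absolute constant, then for the partitioning (3) both $\kappa(A_i^TA_i)$ are bounded by a function of $\delta$ alone.*

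*Proof.* The matrix $A_i^TA_i$ is a direct sum over components, and $\|A\|\le7$. It therefore suffices to prove $\|v\|\le C(\delta)\|w\|$ when $v$ is supported on one component and $w=A^Tv$. By Theorem 3.2 there are sets $Z_1,Z_2,Z_3$, each of at most 24 integers, such that $v(y)=0$ whenever $y_i\notin Z_i$ for all $i$.

The equation $w(z)=\sum_y a_{yz}v(y)$ can be solved for the value of $v$ at any grid neighbor of $z$. Suppose that the grid planes $y_i=s$ and $y_i=s+1$ are within distance $R$ of $x$. Repeated substitution in direction $i$ then writes $v(x)$ as a combination of values of $w$ and of values of $v$ on those two planes. All nodes involved are within distance $R$ of $x$ in the maximum norm, and the coefficients are bounded in terms of $\delta$ and $R$.

Put $R(M)=25(2M+2)$. Any $R(M)$ consecutive integers include $2M+2$ consecutive integers outside $Z_i$. The middle two of these are farther than $M$ from $Z_i$. Set
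$$R_3=R(0),\qquad R_2=R(R_3),\qquad R_1=R(R_2+R_3),$$
and assume $n\ge R_1$.

Substitute in direction 1, over a distance at most $R_1$, to reach planes farther than $R_2+R_3$ from $Z_1$. From each resulting node substitute in direction 2, over a distance at most $R_2$, to reach planes farther than $R_3$ from $Z_2$. Finally substitute in direction 3, over a distance at most $R_3$, to reach planes outside $Z_3$.

All remaining values of $v$ are zero. Hence $|v(x)|\le C(\delta)\max|w(z)|$, where $z$ ranges over the nodes within distance $R_1+R_2+R_3$ of $x$. Squaring and summing over $x$ completes the proof. □

## 4. A Lower Bound for the $m=2$ Case.

In Theorem 3.2 each dyadic scale contributes $O(N)$ work. This section shows that no scale can be avoided.

The ingredient at a single scale is topological. Berger, Dvořák and Norin [3] proved that a three dimensional grid with diagonals cannot be divided into two parts of bounded treewidth. Liu, Norin and Wood [12] obtained lower bounds for pairs of tree decompositions of triangulated grids by working in a product of two trees. Facts 4.1 and 4.2 are tools of this kind and are not claimed as new. Proofs are included in the form needed for $\Gamma$. They combine that product with the filling argument of Gromov [8] as used by Karasev [11].

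Chains and cochains have coefficients modulo 2. The coboundary is written $\mathrm d$, and $|z|$ is the size of the support of $z$.

**FACT 4.1.** *In the complex of unit cubes on $[0,L]^d$, every cocycle $z$ of positive degree equals $\mathrm df$ for some $f$ with $|f|\le L|z|$.*

*Proof.* Use induction on $d$, the case $d=0$ being trivial. Let $z_0,\ldots,z_L$ be the restrictions of $z$ to the slices on which the last coordinate is constant, and let $z'$ be the rest of $z$. Choose $j$ minimizing $|z_j|$, and write $z_j=\mathrm df_j$ with $|f_j|\le L|z_j|$. Define
$$f(\sigma\times\{i\})=f_j(\sigma)+\sum_r z(\sigma\times[r,r+1]),$$
where the sum is over the unit intervals between $j$ and $i$. Put $f=0$ on all other cells.

Then $\mathrm df=z$ on cells extending in the last direction by construction, and on the slices because $\mathrm dz=0$. Also $|f|\le(L+1)|f_j|+L|z'|\le L|z|$. □

**FACT 4.2.** *If a $k\times k\times k$ cube of nodes, $k\ge2$, is divided into two parts, then one part induces a subgraph $G$ of $\Gamma$ with $t(G)\ge ck$.*

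*Proof.* Suppose that the parts have decompositions on trees $T_1,T_2$ with bags of size at most $t$. By duplicating bags, the trees may be assumed to have degree at most 3. Let $Y$ be the square complex $T_1\times T_2$.

Cut each unit cube of $[1,k]^3$ into five tetrahedra: one on the four nodes with even coordinate sum, and four at the other corners. Every edge of this triangulation belongs to $\Gamma$. Its piecewise linear nodal basis functions have partial derivatives bounded by 1, and at each point one of them is at least $1/4$.

Let $K$ be the subdivision of $[1,k]^3$ into cubes of side $1/13$, and put $L=13(k-1)$. For a closed cell $\sigma$ of $K$, let $V(\sigma)$ be the set of nodes whose basis functions are positive throughout $\sigma$. This set is a clique of $\Gamma$. It is nonempty because $3/13<1/4$.

Let $Y_i(\sigma)$ be the intersection of the subtrees of the nodes of $V(\sigma)$ in part $i$, or all of $T_i$ if there are no such nodes. Pairwise intersecting subtrees have a common vertex, so $Y(\sigma)=Y_1(\sigma)\times Y_2(\sigma)$ is nonempty and contractible. Moreover $Y(\sigma')\subseteq Y(\sigma)$ when $\sigma'$ is a face of $\sigma$. Proceeding by dimension, one can therefore choose a chain map $F$ from $K$ to $Y$ that takes vertices to vertices and has $F(\sigma)$ supported in $Y(\sigma)$.

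For a cell $\tau$ of $Y$, let $z_\tau(\sigma)$ be the coefficient of $\tau$ in $F(\sigma)$. Then $\mathrm dz_\tau$ is the sum of $z_\pi$ over the at most six cells $\pi\supset\tau$ of the next dimension. Fix a vertex $(y_1,y_2)$ of $\tau$. If $z_\tau(\sigma)\ne0$, then $V(\sigma)$ lies in the union of the bags at $y_1$ and $y_2$. Each node belongs to $O(1)$ sets $V(\sigma)$, so $|z_\tau|\le Ct$.

Now apply Fact 4.1 twice. For a square $\pi$, the cochain $z_\pi$ is a cocycle, so $z_\pi=\mathrm df_\pi$ with $|f_\pi|\le CLt$. For an edge $e$, the cochain $z_e+\sum_{\pi\supset e}f_\pi$ is a cocycle, so it equals $\mathrm df_e$ with $|f_e|\le CL^2t$.

For a vertex $y$, the cochain $z_y+\sum_{e\ni y}f_e$ is a cocycle, because each square at $y$ has two edges at $y$. It is therefore constant on the vertices of $K$. The sum of these cochains over all $y$ is $\sum_yz_y=1$, since each $f_e$ occurs twice. One of them is thus identically 1, which gives $(L+1)^3\le CL^2t$. □

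**THEOREM 4.3.** *For seven point matrices, every partitioning into two blocks, with any elimination orderings, has work (1) at least $cN\log N$.*

*Proof.* For $k=2^j$ with $2\le k\le n$, the grid contains at least $N/(8k^3)$ disjoint cubes of side $k$. By Facts 4.2 and 2.1, each contains at least $c_1k$ nodes with $\ell(x)\ge c_1k$, where $c_1>0$ is absolute. Summing a geometric series gives
$$\ell(x)^2\ge\tfrac34\sum_{j\ge1:\ c_12^j\le\ell(x)}(c_12^j)^2 .$$
Hence
$$\text{work}\ge\tfrac34\sum_{1\le j\le\log_2n}(c_12^j)^2\,\frac{c_1N}{8\cdot4^j}\ge cN\log N.\qquad\square$$

## 5. Storage and the Condition Number.

Larger subproblems should produce better conditioned RP systems. This section finds the rate of exchange.

**5.1. Reduction to One Quotient.** Write $B=AA^T=L+D+L^T$, where $D$ is block diagonal and $L$ is strictly block lower triangular. Put
$$\mu=\max_{v\neq0}\frac{v^TDv}{v^TBv}\ge1.$$

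**FACT 5.1.** *The condition numbers of CIMM, KACZ and V-RP are at least $\mu/4$. If $m=2$, they are at most $2\mu$.*

*Proof.* The CIMM matrix is similar to $D^{-1}B$. Its smallest eigenvalue is $1/\mu$, and its largest lies in $[1,m]$.

The other two matrices are similar to $M^{-1}B$ [4, §2.2], where
$$M=(D+L)D^{-1}(D+L)^T=B+LD^{-1}L^T.$$
Since $L$ is singular, their largest eigenvalue is 1. Their condition number is therefore $\max v^TMv/v^TBv$. The Cauchy–Schwarz inequality gives
$$(v^TMv)(v^TDv)\ge\big(v^T(D+L)v\big)^2=\tfrac14\big(v^TDv+v^TBv\big)^2,$$
so $M\succeq D/4$. For $m=2$, positivity of the Schur complement of $B$ gives $LD^{-1}L^T\preceq D$. The condition number is then at most $1+\mu$. □

**5.2. A Bound for All Partitionings.** Let $A$ be $h^2$ times the centered difference matrix, with $h=1/(n+1)$ and Dirichlet conditions, for a fixed operator
$$\sum_{i=1}^3\big(p_i\,\partial_i^2u+q_i\,\partial_iu\big)+ru \tag{5}$$
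on the unit cube. Assume that on $[1/8,7/8]^3$ the coefficients are twice continuously differentiable and the $p_i$ are positive. All six test operators of [4] have these properties.

**THEOREM 5.2.** *There are $c>0$ and $n_0$, depending only on the operator, with the following property. Let $n\ge n_0$, let $A$ be nonsingular, and let $1\le s\le cn$. For every partitioning with storage at most $sN$, into any number of blocks, the three RP systems have condition number at least $cn^4/s$.*

*Proof.* Call $x$ *central* if $hx\in[1/4,3/4]^3$. Call a central node an *interface node* if it has a central grid neighbor in another block. The first step is to show that there are at least $cN/s$ interface nodes.

Let $k=\lceil C_1s\rceil$, with $C_1$ chosen below. The restriction on $s$ ensures $k\le n/4$, so the central nodes contain at least $cN/k^3$ disjoint cubes of side $k$.

Suppose that one of these cubes has fewer than $k^2/12$ interface nodes, and delete them. Each deletion lowers $t$ by at most one. By Fact 2.2, some component of the remaining graph of grid neighbors has $t\ge k^2/12$. This component lies in a single block, so by Fact 2.1 the cube contributes at least $(k^2/24)^2$ to the storage.

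If half of the cubes were of this kind, the storage would be at least $cNk$, which exceeds $sN$ for a suitable $C_1$. Hence half of the cubes have at least $k^2/12$ interface nodes each. This proves the first step.

Now take $v(x)=\chi(hx)$, where $\chi\ge0$ is smooth, equals 1 on $[1/4,3/4]^3$, and has compact support in $(1/8,7/8)^3$. Each entry of $A^Tv$ consists of second differences of the $p_i\chi$, first differences of the $q_i\chi$ multiplied by $h/2$, and $h^2r\chi$. Each entry is thus $O(h^2)$, and $v^TBv\le CNh^4$.

For large $n$, the off-diagonal entries $p_i\pm hq_i/2$ are at least some fixed $\gamma>0$ in all rows where $v\neq0$. Let $v_i$ be $v$ restricted to $S_i$ and extended by zero. If an interface node $z\notin S_i$ has a central grid neighbor in $S_i$, then $(A^Tv_i)(z)$ is a sum of nonnegative terms, one of which is at least $\gamma$. Therefore
$$v^TDv=\sum_i\|A^Tv_i\|^2\ge cN/s .$$
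It follows that $\mu\ge cn^4/s$, and Fact 5.1 applies. □

**5.3. Attainment with Two Blocks.** Let $\Lambda$ be the seven point matrix with diagonal entries 6 and off-diagonal entries $-1$. Call the problem *coercive* if, uniformly in $n$, the entries of $A$ are bounded and $-(A+A^T)/2\succeq\gamma\Lambda$ for some $\gamma>0$. The Laplacian with any constant convection term is coercive, and so is Problem 1 of [4] in particular.

**THEOREM 5.3.** *For a coercive problem and $1\le s\le n/2$, there is a two-block partitioning with storage $O(sN)$ for which the three RP systems have condition number $O(n^4/s)$.*

*Proof.* Let $J=\lfloor\log_2s\rfloor$, and partition by the parity of $\max(\varphi,J)$. The components with $\varphi>J$ are the same as in (3). With the same ordering they have total storage $O(N)$.

Order the remaining nodes by increasing $\varphi$. If $\varphi(x)=j\le J$, the paths defining $\mathrm{col}(x)$ have $\varphi\le j+1$, so they lie in a cube of side $2^{j+3}$. Every node of $\mathrm{col}(x)$ has a coordinate with $g\in\{j,j+1\}$. By Fact 3.1(c), $\ell(x)\le C4^j$. At most $30N2^{-j}$ nodes have $\varphi=j$, so the storage is $O(2^JN)$.

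Summing differences along grid lines from the boundary, and using the Cauchy–Schwarz inequality, gives
$$\sum_{x\in\Pi}v(x)^2\le n\,v^T\Lambda v \tag{6}$$
for every grid plane $\Pi$. Hence $\|v\|^2\le n^2v^T\Lambda v$. Coercivity gives $\gamma\,v^T\Lambda v\le\|v\|\,\|A^Tv\|$, and so $v^T\Lambda v\le Cn^2v^TBv$.

The matrix $D-B$ has bounded norm. It involves only nodes adjacent to the other block, and these have $\varphi\ge J$. They lie in at most $30n2^{-J}$ grid planes. By (6),
$$v^T(D-B)v\le Cn^22^{-J}v^T\Lambda v\le Cn^42^{-J}v^TBv .$$
Thus $\mu=O(n^4/s)$, and Fact 5.1 completes the proof. □

## 6. Unstructured Meshes.

Now let the rows and columns of $A$ correspond to $N\ge2$ distinct points of $\Re^3$. Distances are measured in the maximum norm, and $\rho(x)$ is the distance from $x$ to the nearest other node. Assume that adjacent nodes of the row graph satisfy
$$|x-y|\le\alpha\min(\rho(x),\rho(y)) \tag{7}$$
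for a fixed $\alpha\ge1$. This is the density condition of Miller and Vavasis [14]. If the graph of $A$ satisfies it with constant $\alpha_0$, then the row graph satisfies it with $\alpha_0+\alpha_0^2$.

Condition (7) allows an arbitrarily large ratio between the largest and smallest mesh widths. It implies $\rho(y)\le\alpha\rho(x)$ for adjacent nodes, and by packing it bounds the degree of $\Gamma$ by some $\Delta=\Delta(\alpha)\ge1$. Constants in this section depend on $\alpha$.

**6.1. Separators.** All cubes and planes below are aligned with the axes. A set of nodes is *$D$-close* to a family of planes if each of its nodes $x$ is within $D\rho(x)$ of one of them. The first fact uses the random cube argument of Smith and Wormald [16]. Its second part says that sets near a few planes have separators of two dimensional size.

**FACT 6.1.** *Let $Z$ be a set of nodes with nonnegative weights of positive sum. There is a set $X\subseteq Z$, $\alpha$-close to six planes, such that each component of $Z\setminus X$ has at most $27/28$ of the weight and $|X|\le C_0|Z|^{2/3}$.*

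*If $Z$ is a disjoint union of sets $Z_t$, each $D_t$-close to at most $q$ planes with $D_t\ge1$, then one may instead require $|X|\le C_0\sum_t(qD_t|Z_t|)^{1/2}$.*

*Proof.* Take a smallest closed cube containing at least $1/28$ of the weight. If it is a single node, let $X$ be that node. Otherwise let $R$ be its half-side, and let $Q(u)$ be the concentric cube of half-side $u$. Choose $u$ uniformly in $[R,2R]$, and let $X$ consist of the nodes of $Z\cap Q(u)$ that have a neighbor outside $Q(u)$.

The outside has at most $27/28$ of the weight. So does the inside, because 27 cubes of half-side $2R/3$ cover $Q(2R)$. By (7), $X$ is $\alpha$-close to the six face planes. Also, a node $x\in Q(2R)$ belongs to $X$ with probability at most $\alpha\rho(x)/R$.

All nodes in $Q(2R)$ have $\rho\le4R$. For $\varepsilon\le4$, those with $\rho\ge\varepsilon R$ are at least $\varepsilon R$ apart, so there are at most $(8/\varepsilon)^3$ of them. The $j$th largest value of $\rho/R$ is thus at most $8j^{-1/3}$. Summing over $j\le|Z|$ gives the first bound for the expectation of $|X|$.

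The nodes of $Z_t\cap Q(2R)$ with $\varepsilon R\le\rho<2\varepsilon R$ lie in $q$ slabs of thickness $4D_t\varepsilon R$. There are at most $CqD_t\varepsilon^{-2}$ of them. Summing over $\varepsilon,2\varepsilon,\ldots$ gives a bound of the same form for those with $\rho\ge\varepsilon R$. The $j$th largest value of $\rho/R$ in this set is thus at most $C(qD_t/j)^{1/2}$. Summing over $j$ and $t$ gives the second bound. □

The next fact is a weighted form of the analysis of nested dissection by Gilbert and Tarjan [7].

**FACT 6.2.** *Let the nodes of $H$ have weights at least 1, with sum $w$. Suppose that every nonempty $Z\subseteq H$ has a separator of at most $Cw(Z)^{1/2}$ nodes leaving components of weight at most $\frac{27}{28}w(Z)$. Then $H$, taken as a block, has an ordering with storage $O(w\log2w)$ and work $O(w^{3/2})$.*

*Proof.* Dissect recursively, numbering each separator after the components it leaves. The sets at depth $i$ are disjoint, and each has weight at most $(27/28)^iw$. Let $u(y)$ be the weight of the set whose separator contains $y$. Summing over the sets $Z$ of the dissection gives
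$$\sum_yu(y)^{1/2}\le C\sum_Zw(Z)\le Cw\log2w,\qquad \sum_yu(y)^{3/4}\le C\sum_Zw(Z)^{5/4}\le Cw^{5/4}.$$

Suppose that $y\in\mathrm{col}(x)$, and that $x$ and $y$ lie in the separators of $Z'$ and $Z$ respectively. Then $Z'\subseteq Z$, and $Z'$ contains $y$ or a neighbor of $y$. The sets containing any one node form a chain with geometrically decreasing weights. Hence $y$ occurs in at most $Cu(y)^{1/2}$ columns, which proves the storage bound.

The chain of sets containing $x$ likewise gives $\sum_{y\in\mathrm{col}(x)}u(y)^{-1/4}\le Cw^{1/4}$. By the Cauchy–Schwarz inequality,
$$\sum_x\ell(x)^2\le Cw^{1/4}\sum_x\sum_{y\in\mathrm{col}(x)}u(y)^{1/4}\le Cw^{1/4}\sum_yu(y)^{3/4}\le Cw^{3/2}.\qquad\square$$

**6.2. The Partitioning.** The nodes will be divided into *layers* arranged in a tree, and the layers assigned to blocks by the parity of their depth. This device has been used to obtain two-colorings with small components [1, 5]. Here the layers must in addition shrink geometrically with depth and remain nearly two dimensional. To achieve this, each node is given an *age*, which counts the steps back to a separator, and older nodes are weighted more heavily.

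**THEOREM 6.3.** *Under (7), there is a two-block partitioning with storage $O(N)$ and work $O(N\log N)$.*

*Proof.* A node of age $t$ has weight $(4\alpha)^t$. Define the constants
$$E=4\alpha\Delta,\quad \eta=(4E)^3,\quad M=\eta\left\lceil\frac{\log\eta}{\log(28/27)}\right\rceil,\quad K=4EC_0M\eta^{2/3},$$
and put $k_i=N\eta^{-i}$.

A *task* of depth $i$ is a nonempty set $P$ of nodes together with a subset $S$ whose nodes have positive ages. The subset must contain every node of $P$ with a neighbor outside $P$, and the sizes must satisfy
$$|P|\le k_i,\qquad w(S)\le Kk_i^{2/3}. \tag{8}$$
The initial task has depth 0, contains all nodes, and has $S$ empty.

To process a task, give each node of $P\setminus S$ a provisional weight equal to $4\alpha$ times the largest weight of its neighbors in $S$, or zero if it has none. These weights sum to at most $Ew(S)$.

Apply Fact 6.1 with unit weights, in rounds, to all components of $P\setminus S$ having more than $k_i/\eta$ nodes. Then do the same with the provisional weights, for components of weight greater than $EKk_i^{2/3}/\eta$. Each phase takes at most $M/\eta$ rounds. A round treats at most $\eta|P|/k_i$ components in the first phase, and at most $\eta w(S)/(Kk_i^{2/3})$ in the second. Thus at most $2M$ separators are used, and their union $X$ satisfies
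$$|X|\le C_0M\big(|P|k_i^{-1/3}+w(S)/K\big)\le2C_0Mk_i^{2/3}. \tag{9}$$

Give the nodes of $X$ age 0, and make $S\cup X$ a layer. Each component $P'$ of $P\setminus(S\cup X)$ becomes a task of depth $i+1$. Its subset $S'$ consists of its nodes adjacent to the layer, and each of these is one older than its oldest neighbor in the layer. Then
$$w(S')\le EKk_i^{2/3}/\eta+E|X|\le\big(\tfrac14+\tfrac12\big)Kk_{i+1}^{2/3},$$
so (8) is preserved. The process ends, since there are no tasks with $k_i<1$.

All neighbors of $P'$ outside $P'$ lie in the layer just formed. Hence two layers can be adjacent only if one is the parent of the other. Assign the layers to the two blocks by the parity of their depth. Different layers in the same block are then decoupled.

Consider one layer. By (8) and (9), its weight is $O(k_i^{2/3})$. A node of age $t$ is joined by a path of length $t$ to the set $X$ of the task $t$ generations earlier, and that set is $\alpha$-close to at most $12M$ planes. By (7), one step along an edge changes a closeness constant $D\ge1$ to at most $\alpha D+\alpha\le2\alpha D$. The nodes of age $t$ in the layer are therefore $(2\alpha)^{t+1}$-close to at most $12M$ planes.

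For a subset $Z$ of the layer, let $Z_t$ be its nodes of age $t$. Fact 6.1 and the Cauchy–Schwarz inequality give a separator of size at most
$$C\sum_t\big((2\alpha)^t|Z_t|\big)^{1/2}\le C\Big(\sum_t2^{-t}\Big)^{1/2}w(Z)^{1/2}.$$
Thus Fact 6.2 applies to every layer.

Finally, let $W_i$ be the total weight of the layers of depth $i$, with $W_{-1}=0$. The sets $S$ of depth $i$ have total weight at most $EW_{i-1}$. Since $C_0M\le K$, (9) gives
$$W_i\le2EW_{i-1}+C_0MNk_i^{-1/3}.$$
Because $\eta^{1/3}=4E$, induction yields $W_i\le2C_0MNk_i^{-1/3}$. Summing Fact 6.2 over the depths with $k_i\ge1$,
$$\text{storage}\le CN\sum_ik_i^{-1/3}\log(2k_i)=O(N),\qquad \text{work}\le C\sum_iW_ik_i^{1/3}=O(N\log N).\qquad\square$$

The uniform grid satisfies (7) with $\alpha=2$. By Theorem 4.3, the work bound is therefore best possible for every $\alpha\ge2$.

## 7. Discussion and Summary.

The results are asymptotic, and no numerical testing has been done. The constants have not been optimized, and those in Theorems 3.3 and 6.3 are very large. No claim is made that (3) outperforms the $3N$ storage scheme of [4] at practical sizes.

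The lower bounds concern sparse Cholesky factors as measured by (1), and do not cover inexact or compressed projections. Theorem 5.2 bounds condition numbers rather than iteration counts. It also requires a grid that resolves the convection. For Problem 1 of [4] the proof needs $n\ge500$, so there is no conflict with the rapid convergence reported there on coarser grids.

In summary, two block rows are necessary and sufficient for linear storage with seven point operators, and they remain sufficient on graded meshes satisfying (7). On the grid, the least factorization work with two blocks is of order $N\log N$, and a third block removes the logarithm. For smooth coercive problems on fine grids, and $C\le s\le cn$, the best condition number available from storage $sN$ is of order $n^4/s$. Two blocks attain this order, and no number of additional blocks improves it.

## REFERENCES

[1] N. Alon, G. Ding, B. Oporowski, D. Vertigan, Partitioning into graphs with only small components, *J. Combin. Theory Ser. B*, 231-243, 87(2003).

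[2] M. Arioli, I. Duff, J. Noailles, D. Ruiz, A block projection method for sparse matrices, *SIAM J. Sci. Stat. Comp.*, 47-70, 13(1992).

[3] E. Berger, Z. Dvořák, S. Norin, Treewidth of grid subsets, arXiv:1512.06441, (2015).

[4] R. Bramley, A. Sameh, Row projection methods for large nonsymmetric linear systems, *SIAM J. Sci. Stat. Comp.*, 168-193, 13(1992).

[5] G. Ding, B. Oporowski, Some results on tree decomposition of graphs, *J. Graph Theory*, 481-499, 20(1995).

[6] A. George, Nested dissection of a regular finite element mesh, *SIAM J. Numer. Anal.*, 345-363, 10(1973).

[7] J. Gilbert, R. Tarjan, The analysis of a nested dissection algorithm, *Numer. Math.*, 377-404, 50(1987).

[8] M. Gromov, Singularities, expanders and topology of maps. Part 2, *Geom. Funct. Anal.*, 416-526, 20(2010).

[9] A. Hoffman, M. Martin, D. Rose, Complexity bounds for regular finite difference and finite element grids, *SIAM J. Numer. Anal.*, 364-369, 10(1973).

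[10] C. Kamath, A. Sameh, A projection method for solving nonsymmetric linear systems on multiprocessors, *Parallel Computing*, 291-312, 9(1988/1989).

[11] R. Karasev, An analogue of Gromov's waist theorem for coloring the cube, arXiv:1109.1078, (2011).

[12] C.-H. Liu, S. Norin, D. Wood, Product structure and tree-decompositions, arXiv:2410.20333, (2024).

[13] J. Matoušek, A. Přívětivý, Large monochromatic components in two-colored grids, *SIAM J. Discrete Math.*, 295-311, 22(2008).

[14] G. Miller, S. Vavasis, Density graphs and separators, *Proc. 2nd ACM-SIAM Symp. Discrete Algorithms*, 331-336, (1991).

[15] D. Rose, R. Tarjan, G. Lueker, Algorithmic aspects of vertex elimination on graphs, *SIAM J. Comput.*, 266-283, 5(1976).

[16] W. Smith, N. Wormald, Geometric separator theorems and applications, *Proc. 39th IEEE Symp. Foundations of Computer Science*, 232-243, (1998).

[17] F. Torun, M. Manguoglu, C. Aykanat, A novel partitioning method for accelerating the block Cimmino algorithm, arXiv:1710.07769, (2017).
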